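# Stochastic Shortest Path Problem with Failure Probability for Deterministic Policies: A Horizon-Free Approximation Scheme and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic shortest path problem with one bound $\epsilon$ on the failure probability, for policies that may use the whole history but may not randomize. The objective is either the expected total cost conditioned on success (S$^3$P) or the expected total cost until success or failure (MCMP). For finite models with rational probabilities and positive costs, we give a fully polynomial-time approximation scheme for both objectives. The resulting policy never exceeds the failure bound. The running time is polynomial in the input length and the inverse accuracy, even when episodes are exponentially long. We also show that, for S$^3$P, no algorithm solves the problem exactly. For one fixed model with unit costs and fair coins, it is undecidable whether the deterministic optimum for a given $\epsilon$ is at most a given rational number. For some $\epsilon$, this model has optimal deterministic policies, but none of them is computable.

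## 1 Introduction

In a stochastic shortest path problem (SSP), an agent steers a Markov decision process (MDP) to a terminal state at least expected cost. When the task can fail, cost must be weighed against safety. Kolobov et al. (2012) and Teichteil-Königsbuch (2012) minimize the expected cost of successful episodes among the safest policies (S$^3$P). Trevizan et al. (2017) also charge for failed episodes (MCMP). Otsubo (2024) admits all policies whose failure probability is at most $\epsilon$. He solves discounted approximations of both problems by drawing one of several deterministic policies at random.

The policy that is actually drawn may violate the failure bound, and in many applications such a lottery is unacceptable. Keeping only the safe member of the lottery can be arbitrarily bad. Suppose three routes cost $1$, $2$ and $C$, and fail with probabilities $\epsilon+\eta$, $\epsilon$ and $0$. For small $\eta$, the best lottery uses the first and third routes. The best deterministic choice is the second route, however large $C$ is. We therefore ask how well the problem can be solved without randomization.

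Constrained problems with deterministic policies are NP-hard (Feinberg, 2000; Delgrange et al., 2020). Khonji (2022) gives an approximation scheme for finite horizons and local transitions. McMahan (2024) gives a fully polynomial-time approximation scheme for general finite-horizon models. Its running time is polynomial in the horizon, and its objective is an unconditional expectation. An SSP has no horizon, and its episodes can be exponentially long in the input length. Truncating them therefore gives only an exponential algorithm.

On exact solutions, Baier et al. (2017) compute maximal conditional expectations in exponential time for non-negative rewards without a constraint. With signed weights, the problem is as hard as the Positivity problem (Piribauer and Baier, 2024). Exact questions about deterministic policies are related to the open target discounted-sum problem (Boker et al., 2015; Bertrand et al., 2026). They are undecidable in two-player stochastic games with several objectives (Chen et al., 2013).

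In this paper, we remove the dependence on the horizon for both objectives, assuming positive costs, while meeting the failure bound exactly. We also prove that the exact S$^3$P problem is undecidable for deterministic policies.

Section 2 defines the problem and states the two theorems. Section 3 gives the approximation scheme, and Section 4 constructs the undecidable model. Section 5 concludes. The proofs are in Appendixes A to D.

## 2 Constrained SSP Problem with Deterministic Policies

### 2.1 Model

The MDP $\mathcal M$ has $n$ states, including an absorbing terminal state $0$, and finitely many actions at each state. The transition probabilities $p(y|x,u)$ are rational. The one stage cost $g(x,u)$ is a positive integer for $x\ne0$; positive rational costs can be scaled to integers. All numbers are written in binary.

Let $p_{\min}$ be the least positive transition probability and $g_{\max}$ the largest cost. We write $r_t$ for the total cost up to time $t$, and $T$ for the time of arrival at $0$.

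### 2.2 Policy

A policy chooses actions depending on the history of states and actions. It is *deterministic* if each choice is a function of the history. We view a deterministic policy as a tree whose nodes are the histories of positive probability. No bound on memory is imposed. The success probability from $x$ is $P(x;\pi)=\Pr(T<\infty)$.

### 2.3 Dead-Ends

Following Otsubo (2024), a state is a *dead-end* if every policy has success probability $0$ there. It is an *attention state* if some policy does. In an attention state, we say that a policy *stops* if it switches to a fixed deterministic stationary policy that never reaches $0$. We treat stopping as an action that ends the episode at no cost.

Let $p^+(x)$ and $p^-(x)$ be the largest and smallest success probabilities from $x$. By standard linear programming, one can compute in polynomial time deterministic stationary policies $\pi^+$ and $\pi^-$ that attain them at all states. We let $\pi^+$ stop at dead-ends and $\pi^-$ stop at attention states. Both then end the episode with probability $1$.

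### 2.4 Objective Functions

We use the labels (S) and (M) for the two objectives.

In case (S), let $U(x;\pi)=E\{r_T\mathbf 1_{T<\infty}\}$. The objective is $J_{\mathrm{S^3P}}=U/P$.

In case (M), $J_{\mathrm{MCMP}}$ is the expected cost incurred until the terminal state is reached or the conditional success probability, given the history, becomes $0$. Here we let $U(x;\pi)$ be the expected cost until arrival or stopping. Thus $J_{\mathrm{MCMP}}\le U$, with equality if the policy stops as soon as its conditional success probability is $0$. Any policy can be made to do so without changing $P$ or either objective.

### 2.5 Constraint

Fix an initial state $x\ne0$ and a rational $\epsilon\in[0,1)$. A policy is *feasible* if $P(x;\pi)\ge1-\epsilon$. For $J=J_{\mathrm{S^3P}}$ or $J=J_{\mathrm{MCMP}}$, define
$$J^*(\epsilon)=\inf\{J(x;\pi)\mid \pi\text{ is deterministic and feasible}\}.$$

Theorem 1 says that $J^*$ can be approximated efficiently without relaxing the constraint.

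**Theorem 1.** *For either objective, there is an algorithm that takes a model as in Section 2.1, $x$, $\epsilon$ and a rational $\delta\in(0,1)$, and runs in time polynomial in the input length and $1/\delta$. It either reports correctly that no policy is feasible, or returns a deterministic policy $\hat\pi$ and a rational $\bar J$ with*
$$P(x;\hat\pi)\ge1-\epsilon,\qquad J(x;\hat\pi)\le\bar J\le(1+\delta)J^*(\epsilon).$$
*The policy is a program of polynomial size that uses polynomially many bits of memory and polynomial time per action.*

Theorem 1 also covers discounted MDPs with positive costs and one bound on a second discounted cost $0\le h\le h_{\max}$. After each action, end the episode with probability $1-\gamma$, and let this end be a failure with probability $h(x,u)/(2h_{\max})$. Then $J_{\mathrm{MCMP}}$ is the discounted cost, and the failure probability is proportional to the second cost. The running time is polynomial in the bit length of the discount factor $\gamma$, rather than in $1/(1-\gamma)$.

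Theorem 2 says that an exact algorithm is impossible in case (S).

**Theorem 2.** *There is a fixed model $\mathcal M_0$, with a fixed initial state, unit costs and transition probabilities in $\{0,\frac12,1\}$, such that the following hold for $J=J_{\mathrm{S^3P}}$.*

1. *The set of rational pairs $(\epsilon,c)$ with $J^*(\epsilon)\le c$ is undecidable. More precisely, it is $\Pi^0_1$-complete.*
2. *For some rational $\epsilon$, the value $J^*(\epsilon)$ is attained by a feasible deterministic policy, but by no computable one.*

## 3 Approximate Solution

We assume that $1/\delta$ is an integer of at least $20$ and obtain the factor $1+20\delta$. Theorem 1 follows by rescaling $\delta$. "Polynomial" means polynomial in the input length and $1/\delta$.

The scheme treats two parts of a policy differently. Histories of small probability can together imitate a lottery. The remaining histories form a finite tree, which can be exponentially deep. We split this tree into heavy paths, in the manner of Sleator and Tarjan (1983), and compress each path without losing any success probability.

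### 3.1 Entries and Parameters

An *entry* at a state is a deterministic policy from that state, together with a triple $v=(v_1,v_2,v_3)$ such that $v_1\le P\le v_2$ and $U\le v_3$. We write $v'\preceq_\theta v$ if
$$v_1'\ge v_1,\qquad v_2'\le\exp(\theta)v_2,\qquad v_3'\le\exp(\theta)v_3 .$$

Suppose that an action $u$ of cost $g$ at $y$ is followed by entries $v^{y'}$ at its successors. Put $s=\sum_{y'}p(y'|y,u)v^{y'}$. The combined policy is an entry with triple
$$\Phi_g(s)=\begin{cases}(s_1,\ s_2,\ s_3+gs_2)&\text{in case (S)},\\ (s_1,\ s_2,\ s_3+g)&\text{in case (M)}.\end{cases}\tag{1}$$
This operation preserves $\preceq_\theta$.

Choose an integer $G\ge g_{\max}$ of polynomial bit length with $U(y;\pi^+)\le G$ for all $y$. In case (S), also require $U(y;\pi^\pm)\le Gp^\pm(y)$. Put $\zeta=\delta(1-\epsilon)$. Let $D$ be the least positive integer such that
$$H=\lceil 2ng_{\max}D/p_{\min}\rceil\quad\text{satisfies}\quad 2^{-D}(H+G)\le\zeta.\tag{2}$$
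Both $D$ and $\log H$ are polynomial. Put $\zeta_0=\zeta/(H+1)$.

### 3.2 Histories of Small Probability

Lemma 1 gives short lists of deterministic policies whose mixtures approximate all policies.

**Lemma 1.** *Lists $\mathcal B(y)$ of entries with the following properties can be computed in polynomial time.*

1. *All triples have $v_2,v_3\ge\zeta_0$. The lists contain $\pi^+$, and stopping where it is allowed, with the triples $(P,P+\zeta_0,U+\zeta_0)$.*
2. *For every policy from $y$ with values $P$ and $U<\infty$, some convex combination $v$ of triples in $\mathcal B(y)$ satisfies*
$$v_1\ge P,\qquad Rv_2+v_3\le(1+6\delta)(RP+U)+5\zeta .$$
*Here $R$ is any number in $[0,H]$ in case (S), and $R=0$ in case (M).*

Lemma 2 removes the mixtures. A *reference tree* is a finite deterministic policy tree in which every internal node has probability at least $2^{-D}$, the total cost at every node is at most $H$, and every leaf carries an entry of $\mathcal B$. Its internal nodes receive triples by (1).

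**Lemma 2.** *For every feasible deterministic $\pi$ with $U(x;\pi)<\infty$, there is a reference tree whose root has $v_1\ge P(x;\pi)$ and $v_3\le(1+13\delta)U(x;\pi)$.*

### 3.3 Walks along Likely Transitions

A successor of $(y,u)$ is *heavy* if its probability exceeds $\frac12$, and *light* otherwise. An *edge* consists of a pair $(y,u)$ that has a heavy successor, and an entry at each of its light successors. It leads from $y$ to the heavy successor.

Let $\lambda$ be the heavy probability. Let $a=\Phi_g(s)$, where $s$ is the probability-weighted sum of the light triples. Put $R=g$ in case (S) and $R=0$ in case (M). The edge turns an entry $v$ at its head into an entry at its tail:
$$e(v)=\bigl(a_1+\lambda v_1,\ \ a_2+\lambda v_2,\ \ a_3+\lambda(Rv_2+v_3)\bigr).\tag{3}$$

A walk $W$ acts by composition, and its map again has the form (3). Its $\lambda_W$ is the product of the $\lambda$'s of its edges, and its $R_W$ is the sum of their $R$'s. We write $\mu_W=1-\lambda_W$.

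Lemma 3 is the main step of the scheme. It allows no error in the first coordinate.

**Lemma 3.** *Let $W$ be a walk over a finite edge set $E$, with $\lambda_W\ge2^{-D-1}$ and $R_W\le H$. Let $v$ be an entry at its end, and let $\theta\in(0,1)$. There is a walk $W'$ with the same endpoints such that:*

1. *$W'(v)\preceq_\theta W(v)$, and $W'$ uses each edge at most twice as often as $W$;*
2. *$W'$ consists of at most $M$ blocks, where $M$ is a fixed polynomial in $n,|E|,D,\log H,1/\theta$. Each block is one edge, or a power $w^m$ of a simple cycle with $\lambda_w^m\ge0.9$.*

### 3.4 Derivation of the Policy

We trim lists as in Ibarra and Kim (1975). As in McMahan (2024), the constrained quantity is not rounded when a list is trimmed.

To *prune with precision $\alpha$*, divide $[0,\infty)$ into $\{0\}$ and the intervals $[(1+\alpha)^j,(1+\alpha)^{j+1})$. Two vectors lie in the same cell if each coordinate except the first lies in the same part. From each cell, keep one vector with the largest first coordinate.

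For a closed walk $w$ with data $(\lambda,R,a)$, put $\kappa=\sum_{i<m}\lambda^i$ and $\kappa'=\sum_{i<m}i\lambda^i$. Then
$$w^m(v)=\Bigl(v_1+\kappa(a_1-\mu v_1),\ \ \kappa a_2+\lambda^mv_2,\ \ \kappa a_3+\kappa'Ra_2+\lambda^m(mRv_2+v_3)\Bigr).\tag{4}$$

The *repetition step* with precision $\alpha$ takes an entry $v$ at $y$ and proceeds as follows.

- Build the walks of at most $n$ edges that end at $y$, prepending one edge at a time. Describe each by $(a_1+\lambda v_1,\mu,R,a_2,a_3)$. For each length and starting state, prune with precision $\alpha/n$.
- For each remaining closed walk $w$, and each $m=\lceil(1+\alpha)^j\rceil\le3H$ with $m\mu_w\le\frac14$, output the policy $w^m(v)$. Its last two coordinates are dyadic upper bounds within a factor $1+\alpha$ of those in (4). In the first coordinate, replace $\kappa$ by an integer $k$ with $|k-\kappa|\le2$, taking $k\le\kappa$ if $a_1-\mu v_1\ge0$ and $k\ge\kappa$ otherwise.

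These numbers are obtained by repeated squaring with polynomially many bits. Every output is a valid entry.

**Lemma 4.** *Let $\alpha\le\frac1{100}$. If $w$ is a simple cycle at $y$, $1/\alpha\le m\le2H$ and $\lambda_w^m\ge0.9$, then the repetition step outputs some $v'\preceq_{40\alpha}w^m(v)$.*

We now state the algorithm. If $p^+(x)<1-\epsilon$, report that no policy is feasible. Otherwise put $\theta=\delta/(4(D+2))$, and let $Z$ be $H+1$ times the largest coordinate in the lists $\mathcal B$. Start with empty lists $\mathcal L_{-1}(y)$. For $i=0,\dots,D+1$, perform the following round.

1. For each pair $(y,u)$ with $y\neq0$, form the weighted sums of entries of $\mathcal L_{i-1}$ over its light successors. Add one successor at a time, pruning with precision $\theta/n$. Each final sum gives an edge if there is a heavy successor, and an entry at $y$ otherwise. Let $E$ be the set of these edges. Initialize $\mathcal L_i(y)$ with these entries and $\mathcal B(y)$.
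2. Take $M$ from Lemma 3, and put $\alpha=\theta/(40M)$ and $M'=\lceil Mn/\alpha\rceil$. Repeat $M'$ times: for each current entry $v$, add all entries $e(v)$ and all outputs of the repetition step, and then prune each list with precision $\theta/M'$.

Sums and entries with a coordinate above $100H^2Z$ are discarded. A negative first coordinate is replaced by $0$.

Finally, among the entries of $\mathcal L_{D+1}(x)$ with $v_1\ge1-\epsilon$, return one that minimizes $\bar J=v_3/v_1$ in case (S), or $\bar J=v_3$ in case (M).

## 4 Undecidability of the Exact Problem

Under S$^3$P, a unit of success probability costs more when it is obtained later. We use this to store a Turing tape in different branches of a policy. Each tape cell is a branch, and its position is its delay.

### 4.1 Machine

We fix a nondeterministic Turing machine with a two-way tape and symbols $1,\dots,K$, where $K\ge4$ is a power of two. Initially no cell has been visited. Each instruction writes a symbol and moves by $d\in\{-1,1\}$.

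Each control state $q$ has a label $\sigma(q)$. On every run, $\sigma(q)=0$ if the scanned cell is new, and otherwise $\sigma(q)$ is the direction of the last move. This is arranged by marking the two extreme visited cells.

The machine first makes one move to the right. It then guesses an input word from left to right. In this phase it has three instructions, which write a zero bit, a one bit or an end mark, and move right. After the end mark, it simulates on empty input the nondeterministic machine coded by the word. If that machine halts, our machine enters a state whose only instruction reads a symbol that is never written. We may assume that every state has at least one instruction.

Each instruction has an integer *signal*. The three input instructions have signals $1,2,3$. An instruction that reads $a$ in a state with $\sigma(q)\ne0$ has signal $-\sigma(q)a$. All other signals are $0$.

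An input word determines a sequence $y_0,y_1,\dots$ as follows. We set $y_0=0$, let $y_1,\dots,y_\ell$ be the signals that write the word and its end mark, and set $y_t=0$ for $t>\ell$.

### 4.2 Definition of $\mathcal M_0$

Put $B=64K$. We first define an auxiliary MDP $\mathcal N$ whose actions have signals. Its states are the control states, *cell states* $[b]$ for $1\le|b|\le K$, delay states and an absorbing idle state. It starts in the initial control state.

- In a control state, the actions are its instructions. Suppose that the chosen one writes $b$, moves by $d$ and enters $q'$. With probability $2^{2+d}/B$, the process reaches $q'$ after exactly $2+d$ steps. With probability $4/B$, it reaches $[-db]$ after exactly $2$ steps. Otherwise it becomes idle.
- In $[b]$, the action *fire* has signal $b$ and leads to the idle state. The action *wait* has signal $0$. It returns to $[b]$ after exactly $2$ steps with probability $4/B$, and otherwise leads to the idle state.
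- Delay states and the idle state have one action, with signal $0$.

The model $\mathcal M_0$ starts with a fair coin. One outcome reaches the terminal state at time $1$. The other follows a deterministic corridor and starts to simulate $\mathcal N$ at time $6L$. Each step of $\mathcal N$ takes $L$ steps of $\mathcal M_0$ and has three stages.

1. Fair coins select the successor. Each non-idle successor is given exactly one sequence of outcomes, which is possible because its probability is a power of two.
2. A fair coin decides whether the simulation continues.
3. If it does not, fair coins lead to the terminal state with probability $\frac12+\frac{\psi}{4K}$, where $\psi$ is the signal, and otherwise to a dead-end.

Deterministic steps pad all branches to a common length $L$. Intermediate states offer no choice, and all costs are $1$. By the condition in stage 1, deterministic policies of $\mathcal M_0$ correspond to deterministic policies of $\mathcal N$.

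### 4.3 Thresholds

Let $\psi_k$ be the signal at step $k\ge0$ of $\mathcal N$. Put $m_k=2^{-k}E^{\mathcal N}\{\psi_k\}$ and $T_k=(k+7)L$. In $\mathcal M_0$ we have
$$P=\frac12+\sum_{k\ge0}\Bigl(2^{-k-3}+\frac{m_k}{16K}\Bigr),\qquad U=\frac12+\sum_{k\ge0}T_k\Bigl(2^{-k-3}+\frac{m_k}{16K}\Bigr).\tag{5}$$

Given an input word, put $m^*_{3t}=B^{-t}y_t$, and $m_k^*=0$ if $3\nmid k$. Substituting $m^*$ in (5) gives rationals $P^*$ and $U^*$. Define $\epsilon=1-P^*$ and $c=U^*/P^*$.

Lemma 5 shows that these two numbers enforce every step of the computation.

**Lemma 5.** *If a deterministic policy has $P\ge1-\epsilon$ and $J_{\mathrm{S^3P}}\le c$, then both are equalities, and its instructions form an infinite run with the given input. Conversely, every such run comes from such a policy.*

## 5 Conclusion

With positive costs and one failure constraint, the best deterministic policy can be approximated in fully polynomial time for both S$^3$P and MCMP, without a horizon and without exceeding the failure bound. For S$^3$P, exact comparison of the deterministic optimum is undecidable, and optimal policies need not be computable. The polynomial in Theorem 1 has high degree, and we have not tried to reduce it. Theorem 2 makes no claim about MCMP or about randomized policies.

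## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

We include $\pi^+$ and stopping with their exact values, and prove property 2 with $4\zeta$ in place of $5\zeta$. Adding $\zeta_0$ to every $v_2$ and $v_3$ then gives both properties.

We use the standard linear programming description of policies (Altman, 1999). If an episode has finite expected length, its expected state-action counts satisfy the flow equations. The vertices of the resulting polyhedron come from deterministic stationary policies. If all policies end the episode almost surely, every point of the polyhedron comes from a randomized stationary policy.

A *budget* is a number $\zeta(1+\delta)^j$ with $j\ge0$.

**Case (M).** If $U>G$, use $\pi^+$. For each budget $b$ up to the first one above $G$, maximize $P$ subject to $U\le b$, if this is feasible. In polynomial time, write the solution as a convex combination of vertices plus a recession direction. The direction sends no flow to the terminal state and has non-negative cost, so we drop it. Put the vertex policies in the list with their exact values. For a given policy, the least budget $b\ge U$ satisfies $b\le(1+\delta)U+\zeta$. This proves property 2.

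**Case (S).** We proceed in four steps.

*Step 1: a small model of the total cost.* We use a probabilistic counter in the spirit of Morris (1978). Put $V=G/\delta$, and let $N$ be the least power of two with $N\ge4V$. For a number $\vartheta\le\delta$ chosen below, define a grid by $z^{(0)}=0$ and
$$z^{(j+1)}=z^{(j)}+\max(1,\lfloor\vartheta z^{(j)}\rfloor).$$

The counter $z$ starts at $0$. After an action of cost $g$, the number $z+g$ is rounded at random, without bias, to an adjacent grid point. The counter never decreases. The rounding error has absolute value at most $\vartheta(z+g)$ and variance at most $\vartheta(z+g)g$.

Consider the MDP with states $(y,z)$. Arrival at $0$ is charged $z$. Once $z\ge V$ at a non-terminal state $y$, the agent must hand over to $\pi^+$ or $\pi^-$. It then succeeds with probability $p^\pm(y)$ and is charged $zp^\pm(y)$. There are no other charges. Write $\hat P$ and $\hat U$ for the success probability and the expected charge. Always $z\le4V$, and every policy ends the episode almost surely.

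*Step 2: the small model loses nothing.* Run any policy $\pi$ of $\mathcal M$, ignoring the counter. At the handover, mix $\pi^+$ and $\pi^-$ so as to preserve the conditional success probability of $\pi$. Then $\hat P=P$.

Let $\tau$ be the earlier of $T$ and the handover time. Given a successful trajectory of $\pi$, the process $z_t-r_t$ is a martingale and $\tau\le T$. Hence
$$\hat U=E\{z_\tau\mathbf 1_{T<\infty}\}=E\{r_\tau\mathbf 1_{T<\infty}\}\le U.$$

For each budget $b$ up to the first one above $4V$, compute stationary policies that minimize and maximize $\hat P$ subject to $\hat U\le b$, if this is feasible. Call them the *selected* policies. For every $\pi$, some mixture of two selected policies has
$$\hat P=P,\qquad \hat U\le(1+\delta)U+\zeta.\tag{6}$$

*Step 3: the charge is close to the true cost.* Run a selected policy in $\mathcal M$, and hand over to $\pi^+$ after $N$ steps if it is still running. Let $P'$ and $U'$ be the true values. Call an episode *bad* if $z_t<(1-2\delta)r_t$ at some time up to its end or its handover.

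We use the inequality of Freedman (1975). A martingale starting at $0$, with increments bounded by $k$ and total conditional variance at most $s$, ever reaches $a>0$ with probability at most $\exp(-a^2/(2(ka+s)))$.

For a power of two $A\le2g_{\max}N$, stop $r_t-z_t$ just before the first step with $r_t+g>A$ or $z_t+g>A$. The increments are at most $\vartheta A$, and the total variance is at most $\vartheta A^2$. So the stopped process reaches $\delta A$ with probability at most $\exp(-\delta^2/(3\vartheta))$.

Suppose it does not, and let $A/2<r_t\le A$. If the process has not been stopped, then $z_t\ge r_t-\delta A$. If it has, then $z_t\ge(1-\vartheta)A$. In both cases $z_t\ge(1-2\delta)r_t$. By a union bound over $A$, a polynomial $1/\vartheta$ makes the probability $\nu$ of a bad episode satisfy
$$\nu(H+g_{\max}N+G)\le\zeta.$$
The small model then has polynomial size.

An episode that is not bad ends or hands over by time $2V<N$. At that moment $r\le(1+3\delta)z$, and at a handover $G\le\delta z$. Therefore
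$$\hat P\le P'\le\hat P+\nu,\qquad RP'+U'\le R\hat P+(1+4\delta)\hat U+\zeta.\tag{7}$$

*Step 4: removal of randomness.* We use a doubling construction, similar in spirit to that of Nisan (1992).

At each step, one uniform random number can determine both the action and the next counter value. So the selected policy draws, independently at each step, one of polynomially many deterministic decision tables. Each table acts by (1) as a matrix on the vector of continuation values $(P,U)$ at all states $(y,z)$, extended by a constant coordinate. Let $\bar A$ be the mean matrix. Then $P'$ and $U'$ are obtained by applying $\bar A^N$ to the values of $\pi^+$.

Suppose that $\bar A^{2^i}$ is written as a convex combination of products of $2^i$ table matrices. Multiplying in pairs gives such an expression for $\bar A^{2^{i+1}}$. By Carathéodory's theorem, Gaussian elimination reduces the number of terms to at most one more than the number of matrix entries.

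We round matrices and weights at each level. Products of at most $N$ table matrices have row sums $O(g_{\max}N+G)$. Each of the $\log_2N$ levels therefore multiplies the error by at most a factor of that order. Hence any accuracy $\varrho$ with polynomial $\log(1/\varrho)$ is reached in polynomial time.

A product of $N$ tables, followed by $\pi^+$, is a deterministic policy. It stores the time and $z$, and finds its current table from the doubling construction. We thus obtain polynomially many entries with a convex combination satisfying
$$v_1\ge P'-\varrho,\qquad v_2\le P'+\varrho,\qquad v_3\le U'+\varrho.$$

It remains to achieve $v_1\ge\hat P$. Let $y$ be the starting state.

- If $\hat P=p^+(y)$, every sequence of tables of positive probability has success probability exactly $p^+(y)$. We use this number as $v_1$.
- Otherwise, give weight $\omega=\zeta/(2(H+G))$ to $\pi^+$ and take $\varrho=\omega(p^+(y)-\hat P)$. This number has polynomial bit length.

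With $\varrho\le\omega$, both cases give $v_1\ge\hat P$ and $Rv_2+v_3\le RP'+U'+\zeta$. Together with (6) and (7), this proves property 2 with $4\zeta$. ∎

### A.2 Proof of Lemma 2

Let $\pi$ stop as soon as its conditional success probability is $0$. Then every maximal stretch of probability-one transitions is finite. Erase the cycles in each stretch, so that it has fewer than $n$ steps. This preserves $P$ and does not increase $U$.

Every other transition has probability at most $1-p_{\min}$. A node of probability at least $2^{-D}$ therefore follows at most $D/p_{\min}$ such transitions, and its children have total cost at most $H$.

Cut each branch at its first node of probability less than $2^{-D}$. The result is a finite tree. Terminal and stopping leaves receive their entries from $\mathcal B$. Let cut node $i$ have probability $\omega_i$. Let $R_i$ be its total cost in case (S), and $0$ in case (M).

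Consider the linear program that chooses a convex combination $v^i$ from $\mathcal B$ at each cut node. It minimizes $\sum_i\omega_i(R_iv_2^i+v_3^i)$, subject to the root having $v_1\ge P(x;\pi)$. By Lemma 1, it has a solution whose root satisfies $v_3\le(1+6\delta)U(x;\pi)+5\zeta$.

The program has one equation per cut node and one further constraint. So a basic optimal solution uses a proper mixture at no more than one node. Give that node the entry of $\pi^+$. This does not decrease $v_1$, and by (2) it increases $v_3$ by at most $2\zeta$.

Finally, $U(x;\pi)\ge P(x;\pi)\ge1-\epsilon$, so $7\zeta\le7\delta U(x;\pi)$. ∎

## B Proofs of Lemmas 3 and 4

### B.1 Proof of Lemma 3

We may assume that $W$ is not empty. Put
$$\beta=\frac{\theta}{D+4},\qquad Q=\frac{|E|}{\beta}+1,\qquad \eta=\frac1{100|E|Q}.$$

*Epochs and pieces.* At a position of $W$, let $\rho$ be the product of the preceding $\lambda$'s, and $r$ the sum of the preceding $R$'s. Split $W$ greedily into *epochs*, separated by single edges. In an epoch, $\rho$ stays at least $1-\eta$ times its initial value, and $r$ stays at most $1+\eta$ times its initial value. Since $r$ is an integer, there are $O((D+\log H)/\eta)$ epochs.

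If an edge occurs $k$ times in an epoch, mark every $\lceil\beta k\rceil$-th occurrence. The marked occurrences split the epoch into at most $Q$ *pieces*. Each piece contains at most a fraction $\beta$ of the occurrences of any edge in the epoch. We keep the separating and marked edges in place, and replace the pieces.

*Block form.* Let $f$ be the vector of edge counts of a walk. Write $f$ as a simple path, possibly empty, plus positive integer multiples of at most $|E|$ simple cycles. The path and one copy of each cycle have the same support as $f$, so they can be traversed as an Euler trail. Insert the remaining copies of each cycle at a visit to one of its states. This gives a walk with the same endpoints, counts $f$, and at most $(n+1)(|E|+1)$ blocks.

*The error of reordering a piece.* Consider a piece from $s$ to $t$ with counts $m$. Let $y$ be the first coordinate at its end in the evaluation of $W(v)$.

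Ignore directions, and take a spanning tree of its edges that has maximum total count. Since all $\lambda$'s are positive, there is a function $\varphi$ on its states with $\varphi(t)=y$ such that the *gain*
$$\gamma_e=a_{e,1}+\lambda_e\varphi(\text{head of }e)-\varphi(\text{tail of }e)$$
vanishes on the tree. Define
$$\Delta=\max\{|\gamma\cdot c|\ :\ c\text{ is a circulation},\ 0\le c\le m\}.$$
The maximum is attained at an integral circulation.

We claim that $m_e|\gamma_e|\le3\Delta$ for all $e$. For a non-tree edge, let $\chi$ be $m_e$ times its signed fundamental cycle. Then $\gamma\cdot\chi=m_e\gamma_e$, and $|\chi|\le m$ by the choice of the tree. So $m+\chi$ is a non-negative integral flow from $s$ to $t$. Write it as $z+c$, where $z$ is a simple path and $c\le2m$ is a non-negative circulation. The path lies in the support of $m$, so $m-z$ is a circulation between $0$ and $m$. Since $\chi=c-(m-z)$, the claim follows.

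Now take any walk from $s$ to $t$ with counts $f\le2m$. By telescoping, its first coordinate at $y$ is $\varphi(s)+\sum_k\rho_k\gamma_{e_k}$, where $\rho_k$ is the product of the $\lambda$'s before its $k$-th edge. Here $1\ge\rho_k\ge(1-\eta)^2\ge1-2\eta$. By the claim,
$$\bigl|\,\text{first coordinate at }y-\varphi(s)-\gamma\cdot f\,\bigr|\le12\eta|E|\Delta.\tag{8}$$

*Improvement of a piece.* We show that some walk from $s$ to $t$ has counts $f\le2m$ and
$$\gamma\cdot f\ge\gamma\cdot m+\Delta/2.\tag{9}$$
Let $c$ be an integral circulation attaining $\Delta$. If $\gamma\cdot c=\Delta$, take $f=m+c$. Otherwise write $m-c=z+c'$, with a simple path $z$ and a non-negative circulation $c'$. Then $\gamma\cdot z+\gamma\cdot c'=\gamma\cdot m+\Delta$. If $\gamma\cdot c'\ge\Delta/2$, take $f=m+c'$. If not, take $f=z$. In each case the support is connected, so $f$ is the count vector of a walk.

*The first coordinate.* In each epoch, choose a piece with the largest $\Delta$, say $\Delta^*$. Replace it by a walk in block form that satisfies (9). Replace every other piece by a walk in block form with unchanged counts.

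Evaluate each new piece at the original value $y$ at its end, and let $d_j$ be its change from the original piece. By (8) and (9),
$$d_j\ge-24\eta|E|\Delta^*$$
for every piece, and the chosen piece has an additional $\Delta^*/2$.

The maps are affine. Hence, for the original value at the end of the epoch, the change at its start is $\sum_j\rho_jd_j$. Here $\rho_j\in[1-2\eta,1]$ is the product of the $\lambda$'s before piece $j$ in the new epoch. This change is at least
$$\Delta^*\Bigl(\frac{1-2\eta}2-24\eta|E|Q\Bigr)\ge0.$$
All maps are increasing in the first coordinate. Working backward through the epochs gives $W'(v)_1\ge W(v)_1$.

*The other coordinates.* Let $\rho_k$ and $r_k$ now refer to the position before the $k$-th edge of the whole walk. Then
$$W(v)_2=\sum_k\rho_ka_{k,2}+\lambda_Wv_2,\qquad W(v)_3=\sum_k\rho_k(a_{k,3}+r_ka_{k,2})+\lambda_W(R_Wv_2+v_3).\tag{10}$$

In each epoch, each edge count changes by a factor in $[1-\beta,1+\beta]$. So at the boundary of an epoch, the new $\rho$ is at most $\rho^{1-\beta}\le2^{\beta(D+1)}\rho$, and the new $r$ is at most $(1+\beta)r$. Comparing (10) epoch by epoch, both coordinates grow by at most the factor
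$$(1+\beta)^2\,\frac{1+\eta}{1-\eta}\,2^{\beta(D+1)}\le\exp(\theta).$$

There are $O(n|E|Q(D+\log H)/\eta)$ blocks. Each power of a cycle lies in one epoch, so $\lambda_w^m\ge1-2\eta\ge0.9$. ∎

### B.2 Proof of Lemma 4

Prepending an edge is increasing in the first coordinate, and is a non-negative affine map of $(\mu,R,a_2,a_3)$. So the repetition step keeps a closed walk $\tilde w$ whose last four coordinates are within factors $\exp(\pm\alpha)$ of those of $w$, and for which
$$\tilde\Gamma:=\tilde a_1-\tilde\mu v_1\ \ge\ \Gamma:=a_1-\mu v_1 .$$

If $\tilde\Gamma\ge0$, choose a grid value $\tilde m\in[(1+10\alpha)m,(1+13\alpha)m]$. Otherwise choose $\tilde m\in[(1-13\alpha)m,(1-10\alpha)m]$. Such values exist because $\alpha m\ge1$. Since $\lambda^m\ge0.9$, we have $m\mu\le0.106$. Thus $\tilde m\tilde\mu\le\frac14$ and $\tilde m\le3H$, so this pair is used.

For $i\le1.13m$, we have
$$|\tilde\lambda^i-\lambda^i|\le i|\tilde\mu-\mu|\le\alpha/8,\qquad \tilde\lambda^i\ge0.87.$$
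Replacing $\lambda$ by $\tilde\lambda$ therefore changes $\kappa$ by at most $\alpha m/8$. Replacing $m$ by $\tilde m$ then moves it in the chosen direction by at least $8.7\alpha m>\alpha m/8+2$.

So the integer $k$ is at least the original $\kappa$ if $\tilde\Gamma\ge0$, and at most the original $\kappa$ otherwise. In both cases $k\tilde\Gamma\ge\kappa\tilde\Gamma\ge\kappa\Gamma$. This proves the claim for the first coordinate.

For the other coordinates, use (4). Replacing $m$ by $\tilde m$ multiplies $\kappa$, $\kappa'$, $\lambda^m$ and $m\lambda^m$ by at most $\exp(27\alpha)$. Replacing $\lambda$ by $\tilde\lambda$ multiplies each power by at most $\exp(\alpha)$. The data $R,a_2,a_3$ and the final rounding contribute at most $\exp(3\alpha)$ to any term. ∎

## C Proof of Theorem 1

*Accuracy.* Fix a feasible deterministic $\pi$ with finite objective that stops as in Section 2.4, and take its reference tree from Lemma 2. The *rank* of a node is the largest number of light transitions on a path from it to a leaf. The root has rank at most $D+1$.

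We prove by induction that, for each node of rank at most $i$ with triple $v$, the list $\mathcal L_i$ at its state contains some $v'\preceq_{4(i+1)\theta}v$.

From the node, follow heavy children until there is none. All light children of the nodes on this path have rank at most $i-1$, and there are none if $i=0$. By induction, step 1 approximates every light sum along the path, and the triple at its end, with error $(4i+1)\theta$. The numbers $\lambda$ and $R$ are unchanged.

By (10), these errors do not accumulate along the path. We obtain a walk $W$ over $E$ and an initial entry $v^0$ with
$$W(v^0)\preceq_{(4i+1)\theta}v.$$
The walk has at most $H$ edges, $\lambda_W\ge2^{-D-1}$ and $R_W\le H$.

Apply Lemma 3, which adds $\theta$ to the error. Write out each block $w^m$ with $m<1/\alpha$ as single edges. At most $M'$ blocks remain, and at most $M$ of them are powers. Step 2 follows these blocks backward. By Lemma 4, the powers add at most $40\alpha M=\theta$ to the error. Pruning adds at most $\theta$.

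None of the sums or entries needed here is discarded. Indeed, all triples of the reference tree have coordinates at most $Z$. The compressed walk has at most $2H$ edges and total $R$ at most $2H$. By (10), the needed coordinates are at most $\exp(2)(2H+1)^2Z\le100H^2Z$. This completes the induction.

At the root we obtain an entry with
$$v_1\ge P(x;\pi)\ge1-\epsilon,\qquad v_3\le\exp(\delta)(1+13\delta)U(x;\pi)\le(1+20\delta)U(x;\pi).$$
All entries are valid. So the returned policy is feasible and satisfies $J(x;\hat\pi)\le\bar J\le(1+20\delta)J(x;\pi)$. The algorithm does not depend on $\pi$, so we may take the infimum over $\pi$.

*Running time.* By Lemma 1 and (1), every entry has $v_2,v_3\ge\zeta_0$. Every nonzero coordinate that defines a cell is therefore at least $p_{\min}\zeta_0$. The discarding rule bounds these coordinates above by a number of polynomial bit length. Thus pruning with any inverse-polynomial precision leaves polynomially many vectors.

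In particular, $|E|$ is bounded by a polynomial that depends on the precision $\theta/n$ but not on the previous lists. Hence $M$, $M'$, $1/\alpha$ and all list sizes have polynomial bounds that are the same in every round.

Let $q$ be a common denominator of the transition probabilities, and $q_0$ one of the triples in $\mathcal B$. All computed coordinates have denominators dividing $q_0(2q)^j$. Each step adds at most a polynomial to $j$, because the repetition step uses only integer multipliers and dyadic bounds. So all numbers have polynomial bit length.

*The program.* Each entry is stored with pointers to the entries from which it was built. The policy follows its current edge or cycle while heavy successors occur. At a light successor, it jumps to the entry stored there and never returns. It needs a pointer, a repetition counter, and the memory of a policy in $\mathcal B$. ∎

## D Proofs of Lemma 5 and Theorem 2

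### D.1 Proof of Lemma 5

*A consequence of the two bounds.* We have $0\le m_k^*\le K2^{-k}$. By (5), $\frac34\le P^*\le\frac78$ and $U^*\le\frac12+4L$. Hence $c\le6L$.

Put $\Delta_k=m_k-m_k^*$. The bounds $P\ge P^*$ and $U\le cP$ read
$$\sum_k\Delta_k\ge0,\qquad\sum_k(T_k-c)\Delta_k\le0.$$
For $\xi\ge-\frac12$, we have $T_k-c=L(k-\xi)+((\xi+7)L-c)$, and the last term is positive. Therefore
$$\sum_k(k-\xi)\Delta_k\le0\qquad\text{for every }\xi\ge-\tfrac12.\tag{11}$$

*Head and tokens.* Fix a deterministic policy of $\mathcal N$. For each $t\ge0$, exactly one history ends in a control state after $t$ instructions. We call it the *head in round $t$*. It occurs at step $2t+h_t$, where $h_t$ is the sum of the preceding moves.

The instruction in round $j$ also creates a branch that enters a cell state $[b]$. We call this branch *token $j$*, with *cell* $h_j$ and *value* $b$. Until it fires, it has one history in a cell state for each round $t>j$, at step $2t+h_j$.

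For each of these histories in round $t$, at step $k$, its probability times $2^{-k}$ equals $B^{-t}$.

Let $F(t,i)$ be the sum of the values of the tokens in cell $i$ that fire in round $t$, plus the head's signal if $i=h_t$, minus $y_t$ if $i=t$. It is an integer, and
$$\Delta_k=\sum_{2t+i=k}B^{-t}F(t,i).\tag{12}$$
Call round $t$ *faulty* if $F(t,i)\ne0$ for some $i$.

*Rounds without faults.* Suppose that no round before $t$ is faulty. We claim the following.

- The first $t$ instructions form a run that agrees with the given input.
- Each previously visited cell has exactly one unfired token, and no other cell has one.
- If cell $i$ holds the symbol $b$, its token has value $\operatorname{sign}(i-h_t)\,b$ for $i\ne h_t$, and $\sigma(q_t)b$ for $i=h_t$. Here $q_t$ is the current control state.

These statements hold for $t=0$. Assume them for $t$, and suppose that round $t$ is not faulty. If $y_t\ne0$, then $h_t=t$. So no token outside cell $h_t$ fires.

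If $\sigma(q_t)=0$, cell $h_t$ has no token and the head's signal equals $y_t$. This enforces the input. Otherwise $y_t=0$, and the head's signal is $-\sigma(q_t)a$ with $a\ge1$. It cancels only if the token in cell $h_t$ fires and $a=b$. So the instruction is legal.

The new token has the sign opposite to the move. This is the required sign up to and including the head's next visit to that cell. The claim follows.

*The first fault cannot be repaired.* Suppose that $t$ is the first faulty round. Put $h=h_t$ and $k_0=2t+h$. By the claim, $F(t,i)\ge0$ for $i>h$, and $F(t,i)\le0$ for $i<h$.

Choose $\xi=k_0-\frac12$ if $F(t,h)\ge0$, and $\xi=k_0+\frac12$ otherwise. Substitute (12) in (11) and group the terms by rounds; the series converges absolutely. Earlier rounds contribute $0$. All terms of round $t$ are non-negative, and one is at least $\frac12B^{-t}$.

Consider round $t+s$ with $s\ge1$. Call a token *old* if it was created before round $t$ and had not fired before that round. An old token in a cell $i>h$ has positive value and acts at a step greater than $\xi$. An old token in a cell $i<h-2s$ has negative value and acts at a step less than $\xi$. Both kinds contribute non-negative terms.

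The remaining terms come from at most $2s+1$ old tokens, $s$ newer tokens, the head and $y_{t+s}$. Each has a signal of absolute value at most $K$ and occurs at a step in $[k_0,k_0+3s]$. For $y_{t+s}\neq0$, this holds because then $h=t$.

Since $(3s+3)(6s+1)\le42\cdot4^{s-1}$, we obtain
$$\sum_k(k-\xi)\Delta_k\ \ge\ \frac{B^{-t}}2\Bigl(1-K\sum_{s\ge1}(3s+3)(6s+1)B^{-s}\Bigr)\ \ge\ \frac{B^{-t}}2\Bigl(1-\frac{42K}{B-4}\Bigr)\ >\ 0.$$
This contradicts (11).

So a policy that meets both bounds has no faulty round. Its instructions form an infinite run with the given input, and (12) gives $P=P^*$ and $U=U^*$.

Conversely, given such a run, let the head follow it. Let each token fire at the next visit to its cell, and wait forever if there is none. Different tokens have different histories, so this defines a deterministic policy. It has no faulty round, and hence meets both bounds. ∎

### D.2 Proof of Theorem 2

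In $\mathcal M_0$, the time until success or a dead-end has a geometric tail, uniformly over policies. So $P$ and $U$ are continuous on the compact product space of deterministic policies. Also $P\ge\frac12$. Hence $J^*(\epsilon)$ is attained whenever it is finite.

Given the code of a machine, compute $(\epsilon,c)$ as in Section 4.3. By Lemma 5, $J^*(\epsilon)\le c$ holds exactly when the machine has an infinite computation. This reduces the non-halting problem to our problem, which is therefore $\Pi_1^0$-hard.

On the other hand, $J^*(\epsilon)>c$ holds exactly when no policy is feasible, or when Theorem 1 returns $\bar J>(1+\delta)c$ for some rational $\delta$. This condition is semi-decidable, which proves part 1.

For part 2, take an infinite computable binary tree with no computable infinite path (Kleene, 1952). Consider the machine that guesses bits one at a time and halts when it leaves the tree. It has infinite computations, and none of them is computable.

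For the corresponding $(\epsilon,c)$, Lemma 5 gives $J^*(\epsilon)=c$, and the instructions of every optimal deterministic policy form an infinite run. If such a policy were computable, following its head would compute an infinite path of the tree. This is impossible. ∎
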